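# One Local Two-Sample Test for Every Alternative: The Price of Active Weighting Is $(\log N)^{1/4+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted $L_2^2$ tests look for a local difference between two densities by learning a weight function from data. Each such test commits in advance to a family of weights and bandwidths. We determine the cost of making no commitment. The benchmark is an oracle that knows the difference of the densities up to a rearrangement of dyadic cells. It knows all sizes, scales and clustering patterns, and lacks only the locations. For bounded densities, we construct one test, valid at every sample size $N$, that matches this oracle alternative by alternative with $O((\log N)^{1/4}(\log\log N)^2)$ times as many observations. We prove that a factor $(\log N)^{1/4}$ is unavoidable. If the difference occupies $m$ resolution levels, the price is $\min\{\sqrt m,(\log N)^{1/4}\}$, up to $(\log\log N)^2$. Hence the spatial shape of the weight can be learned almost for free, and the power of $\log N$ is due entirely to the unknown mixture of bandwidths.

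## I. Introduction

Two populations often agree on most of their range and differ on a small part of it, such as one income bracket or the tail of a return distribution. Formally, we observe independent samples $X_1,\dots,X_N$ from a density $f$ and $Y_1,\dots,Y_N$ from a density $g$, and we test $\mathcal H_0:f=g$. A statistic that estimates $\int(f-g)^2$ dilutes a local difference. Deng, Ding, Diao and Tarokh [1] therefore proposed to estimate $\int(f-g)^2w$, where the Gaussian window $w$ is selected on part of the data. They call this active weighting, and intend it for an analyst without prior knowledge. Optimized weights, kernels and classifiers are also studied in [2]–[4].

However, a family of weights is itself prior knowledge. One window suits one bump. Scattered bumps, clusters of clusters and fractal sets call for other weights, and different regions may call for different bandwidths. Adaptive minimax theory covers families with a few unknown parameters, such as smoothness, sparsity or window size [5]–[9]. Unknown smoothness, for instance, costs a factor $\sqrt{\log\log N}$ in sample size [5]. This theory does not say whether one test can be as good as *all* weighting schemes, on each alternative separately.

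We answer that question. Our benchmark is the best test designed for the given difference $f-g$ when the two halves of each dyadic cell may have been interchanged. For differences that occupy $m$ resolution levels, we show that the price of competing with this oracle is
$$R(m,N)=\min\{\sqrt m,\ (\log N)^{1/4}\},\tag{1}$$
up to a factor $(\log\log N)^2$. In particular, one test is nearly minimax over every class of bounded alternatives that is closed under these rearrangements.

The closest earlier results use other oracles. Competitive closeness testing [10] and instance-optimal uniformity testing [11] compare with an oracle that knows the distributions up to an arbitrary relabeling. In [11] the ratio is polylogarithmic. Relabeling erases locality, so that oracle cannot exploit a window as ours does.

Zheng and Wang [12] obtain a bounded price for unions of blocks in a Gaussian array. They construct one functional of the moment tensors that is large on all critical signals. They also show that such a certificate yields a test, which answers a question of [13]. We use the same certificate principle, with a separate conversion for non-Gaussian data. Their construction relies on having polynomially many types of monomials in each degree. On a tree of depth $L$, the number of types in degree $k$ grows like $L^{\Theta(k)}$. Our main work, Theorem 4, is to show that windows, products of windows, and one kind of multiplicative weight already capture all of them.

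Section II gives the test and the main theorems. Section III constructs the weights, and Section IV works through two examples. The proofs are in the Appendix.

## II. Test Statistics

*Notation:* The sample space is $[0,1)^d$. Bisect it repeatedly, cycling through the coordinates. This gives cells $I_u$ indexed by binary words $u$, which we call nodes. A node has level $|u|$ and children $u0,u1$, and the sibling of a node $c$ is $\bar c$. We write $u\preceq x$ if $I_x\subseteq I_u$, and $u\prec x$ if also $u\ne x$. The Haar functions are $\psi_u=2^{|u|/2}(1_{I_{u0}}-1_{I_{u1}})$, and $\delta_u=\int\delta\psi_u$. The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$. Put
$$L=\max\{L_0,\lceil2\log_2N\rceil+4\},\qquad T=\{u:|u|<L\}.$$
Here $L_0$ is a large absolute constant, and inequalities that hold for all large $L$ are used without comment.

### A. The Oracle

Bits $(\omega_u)$ define a tree automorphism $\gamma$ by $\gamma(\emptyset)=\emptyset$ and $\gamma(ue)=\gamma(u)(e\oplus\omega_u)$. It acts on points through their binary addresses and preserves Lebesgue measure. We call $\gamma$ a *rearrangement*. Independent fair bits give the uniform law on the group of rearrangements.

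Call a function $\delta\neq0$ *admissible* if $\int\delta=0$ and $|\delta|\le2$. Let $m(\delta)\le\infty$ be the number of levels on which $\delta$ has a nonzero Haar coefficient.

*Definition 1:* The oracle sample size $n_\alpha(\delta)$ is the least $n$ for which some test on $n$ pairs has both of the following properties.

- It has level $\alpha$ at $f=g=1$.
- It has power at least $3/4$ at $(f,g)=(1+\frac12\delta\circ\gamma,\ 1-\frac12\delta\circ\gamma)$ for every $\gamma$.

The oracle may tailor its test to $\delta$, and it needs to be valid at only one null. No rearrangement-invariant test detects $\delta$ with fewer observations. Such tests include histogram $L_p$ tests, Haar thresholding, higher criticism and dyadic scans. They also include the histogram version of [1], with any bandwidths and any family of weights closed under rearrangement, with or without data splitting.

### B. Design of the Test Statistics

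*Assumption 1:* $N\ge16$ and $1/N\le\alpha\le1/4$.

*Assumption 2:* $f,g\le B$, and $\delta$ is an admissible function with $|\delta_u|\le|(f-g)_u|$ for all $u$.

*Remark 1:* The main case is $\delta=f-g$, which is allowed whenever $|f-g|\le2$. One may always take $(f-g)/B$, or its projection on one level. Data on $\mathbb R^d$ can first be mapped to the cube coordinatewise. No constant below depends on $d$.

Let $\xi_i=(\psi_u(X_i)-\psi_u(Y_i))_{u\in T}$. Its mean is $\Delta=((f-g)_u)_{u\in T}$. Orthonormality and Assumption 2 give $E\langle t,\xi_i\rangle^2\le4B\|t\|^2$ for all $t$. Under $\mathcal H_0$, the vectors $\xi_i$ and $-\xi_i$ have the same law.

For weights $w_x\ge0$ with $\sum_xw_x^2=1$, put $H_{ii'}=\sum_xw_x\xi_{ix}\xi_{i'x}$ and
$$\widehat D_N(w)=\frac1N\sum_{i\ne i'}H_{ii'},\qquad\hat\sigma^2(w)=\frac2{N^2}\sum_{i\ne i'}H_{ii'}^2.\tag{2}$$
When $w$ lives on one level, this is a rescaling of the statistic of [1], with a Haar kernel. The level plays the role of the bandwidth. We have $EH_{12}^2\le16B^2$ and $\operatorname{Var}E[H_{12}\mid\xi_1]\le4B\sum_xw_x\Delta_x^2$. The variance formula for U-statistics then gives
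$$E\widehat D_N=(N-1)\sum_xw_x\Delta_x^2,\qquad\operatorname{Var}\widehat D_N\le32B^2+16B\,E\widehat D_N,\qquad E\hat\sigma^2\le32B^2.\tag{3}$$

Our main test estimates sums of products of weighted divergences. For a power series $P(\theta)=\sum_\nu c_\nu\theta^\nu$ on $\mathbb R^T$, define the Fock norm by $\|P\|_*^2=\sum_\nu\nu!\,c_\nu^2$. Series with no common monomial are orthogonal. The norm is multiplicative for series in disjoint sets of variables.

A homogeneous $P$ of degree $k$ equals $\langle h,\theta^{\otimes k}\rangle$ for a symmetric tensor $h$, and $\|P\|_*^2=k!\|h\|^2$. Symmetrization is a contraction and $(ik)!\le i^{ik}(k!)^i$, so
$$|P(\theta)|\le\|P\|_*\frac{\|\theta\|^k}{\sqrt{k!}},\qquad\|P^i\|_*\le\big(i^{k/2}\|P\|_*\big)^i.\tag{4}$$

Section III constructs an explicit series $\Phi$ that depends only on $L$. Let $\Phi_k(\theta)=\langle h_k,\theta^{\otimes k}\rangle$ be its part of degree $k$. For each $k\le N$, take $k$ disjoint blocks of $N_k=\lfloor N/k\rfloor$ pairs. With independent standard Gaussian vectors $Z_l$, set
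$$\eta_l=N_k^{-1/2}\sum_{i\in\text{block }l}\xi_i+Z_l,\qquad Q_l=I+N_k^{-1}\sum_{i\in\text{block }l}\xi_i\xi_i^{\mathrm T},$$
$$U_k=\sqrt{k!}\,\langle h_k,\eta_1\otimes\dots\otimes\eta_k\rangle,\qquad\hat\sigma_k^2=k!\,\langle h_k,(Q_1\otimes\dots\otimes Q_k)h_k\rangle.$$
The test $\varphi_N$ rejects if
$$|U_k|>2^{k/2}\alpha^{-1/2}\hat\sigma_k\quad\text{for some }1\le k\le N.\tag{5}$$
It depends only on $N$ and $\alpha$.

### C. Validity and Optimality

**Theorem 1:** Under Assumption 1, $\varphi_N$ has level $\alpha$ whenever the two samples have the same distribution. For $\beta\in(0,1)$ there is $C=C(B,\beta)$ such that, under Assumptions 1–2, its power is at least $1-\beta$ whenever
$$N\ge C\,n_\alpha(\delta)\,R(m(\delta),N)\,(\log\log N)^2.\tag{6}$$

No test can improve the factor $R$.

**Theorem 2:** Fix $\alpha\in(0,1/4]$. There is $c=c(\alpha)>0$ such that the following holds for all large $N$ and all $1\le m\le\infty$. For every test on $N$ pairs with level $\alpha$ at $f=g=1$, there is an admissible $\delta$ with
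$$m(\delta)\le m,\qquad N\ge c\,n_\alpha(\delta)\,R(m,N),$$
such that the power at $(1+\delta/2,1-\delta/2)$ is at most $2\alpha$. For $m=1$, the factor $R$ may be replaced by $\sqrt{\log\log N}$.

**Corollary 1:** Let $B\ge2$, and let $\mathcal D$ be any set of admissible functions closed under rearrangement. Let $n(\mathcal D)$ be the minimax sample size, at level $\alpha$ and power $3/4$, against $\{f,g\le B,\ f-g\in\mathcal D\}$. Under Assumption 1, $\varphi_N$ has power at least $1-\beta$ on this class whenever
$$N\ge C\,n(\mathcal D)(\log N)^{1/4}(\log\log N)^2.$$

Indeed, $n_\alpha(\delta)\le n(\mathcal D)$ for each $\delta\in\mathcal D$.

The original idea of a single magnifying window is also universal, at a larger logarithmic price. For $u\in T$ and $|u|\le j<L$, let $w^{u,j}$ equal $2^{-(j-|u|)/2}$ on the level-$j$ nodes $x\succeq u$, and zero elsewhere.

**Theorem 3:** Reject if $\widehat D_N(w^{u,j})>e\log(L2^L/\alpha)\,\hat\sigma(w^{u,j})$ for some $(u,j)$. This test satisfies Theorem 1 with (6) replaced by $N\ge C\,n_\alpha(\delta)\log^2N$.

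*Remark 2 (Computational complexity and limitations):* Each $\xi_i$ has at most $2L$ nonzero entries, so the test of Theorem 3 runs in time $N(\log N)^{O(1)}$. We claim no efficient implementation of $\varphi_N$, and its constants are very large. A gap of at most $(\log\log N)^2$ remains between Theorems 1 and 2.

## III. Selection of Weight Functions

### A. What can the oracle see?

Let $v\in[0,\infty)^T$. For nodes $u,u'$ on the same level, define $\Omega(u,u')=0$ on level $L$, and otherwise
$$1+\Omega(u,u')=\cosh\!\big(\sqrt{v_uv_{u'}}\big)\Big[1+\tfrac12\sum_{c,c'}\Omega(c,c')+\tfrac14\sum_{c,c'}\Omega(c,c')\Omega(\bar c,\bar c')\Big].\tag{7}$$
In such sums, $c$ runs over the children of $u$ and $c'$ over those of $u'$. The next lemma is the second moment bound [6] for our oracle.

**Lemma 1:** Let $\alpha\le1/4$, $n=n_\alpha(\delta)\le N$ and $v_u=n\delta_u^2$. Then $\Omega(\emptyset,\emptyset)\ge\alpha^{-1/2}$.

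We therefore need one series $\Phi$ of norm at most one that is large at a small multiple of $v$ whenever $\Omega(\emptyset,\emptyset)$ is large.

### B. Windows, products and cascades

All our series are functions of $v=(\theta_u^2)$ with nonnegative coefficients. We write $P[v]$ for the value of $P$. Degrees and norms always refer to $\theta$. Set
$$p=\lceil40\log_2L\rceil,\qquad q=L^3,\qquad\varepsilon=10^{-5}/p.\tag{8}$$

*Windows.* Let $e_0,\dots,e_{L-1}$ be the standard basis of $\mathbb R^L$. Define $A(u)=0$ on level $L$, and otherwise
$$A(u)=v_ue_{|u|}+\frac{A(u0)+A(u1)}{\sqrt2}.$$
Thus $A_j(u)=\sum_xw^{u,j}_xv_x$ is the divergence with window $I_u$ at level $j\ge|u|$, and $A_j(u)=0$ for $j<|u|$. We combine the levels by
$$M(u)=\frac13\bigg[\frac{\sum_jA_j(u)}{\sqrt{2L}}+\frac1L\sum_j\Big(\frac{A_j(u)}{2p}\Big)^p+\Big(\frac{\sum_jA_j(u)^2}{8p^2\sqrt L}\Big)^p\bigg].$$

*Products.* Evidence from disjoint cells is added and multiplied. Put $W(u)=0$ on level $L$. Otherwise, writing $W_0=W(u0)$ and $W_1=W(u1)$, put
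$$W(u)=\frac{W_0+W_1}{\sqrt2}+\frac{W_0W_1+M(u)+(e^{v_u/4}-1)(1+W_0)(1+W_1)}{4L}.\tag{9}$$

*Cascades.* For a child $c$ of $u$, let $S(c)=v_ue_{|u|}+A(\bar c)$. This records the divergences that a path leaves behind when it steps from $u$ to $c$.

Let $\mathcal Z$ be the set of nonnegative $L\times L$ matrices $\zeta$ with $\|\zeta\|\le1$ and entries in $(2L)^{-1}\mathbb Z$. Denote the rows by $\zeta_0,\dots,\zeta_{L-1}$, and put $\ell(c)=\langle\zeta_{|c|-1},S(c)\rangle$. Define $\Psi_0=1$ and
$$\Psi_k(z;\zeta)=\sum_{z\prec c_1\prec\dots\prec c_k\in T}2^{-(|c_k|-|z|)/2}\,\ell(c_1)\cdots\ell(c_k).\tag{10}$$
This is a weighted divergence in which the weight of a cell is a product of divergences seen beside it at coarser scales.

Let $\Sigma_k$ denote the $k$th elementary symmetric polynomial. For $|y|<L-p$, put
$$V(y,\zeta)=\big(2^{3p/2}\sqrt L\big)^{-q}\ \Sigma_q\big(\Psi_p(z;\zeta):z\succ y,\ |z|=|y|+p\big).$$
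Let $V$ be the average of $V(y,\zeta)$ over all such $y$ and all $\zeta\in\mathcal Z$. Finally, set
$$\Phi=\tfrac12\big(W(\emptyset)+V\big).$$

**Theorem 4:** We have $\Phi(0)=0$ and $\|\Phi\|_*\le1$. Let $v\in[0,\infty)^T$ be supported on at most $m$ levels, and let $\kappa=4p\,\varepsilon^{-1}\min\{\sqrt m,L^{1/4}\}$. If $\Omega(\emptyset,\emptyset)\ge1$, then
$$\Phi[\kappa v]\ge\tfrac12\min\{\Omega(\emptyset,\emptyset),\,2^L\}.$$

## IV. Examples

Two calculations explain the form of the result.

In the first, the difference is spread over about $\sqrt L$ levels, and each has signal-to-noise ratio about $L^{-1/4}$. The oracle adds the right levels and obtains a ratio of order one. A test that does not know these levels needs each ratio to be of order one, which takes $L^{1/4}$ times as much data. The proof of Theorem 2 makes this precise by applying the sparse prior of [6], [14] to bandwidths.

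In the second, let $j<L$ be even and of order $L$. Put $v_u=v_0$ on the level-$j$ words whose even-numbered bits vanish, and $v_u=0$ elsewhere. The support approximates a Cantor set of half dimension. Every window has $\|A(u)\|\le v_0$. On the support and its ancestors, (7) starts from $\cosh v_0-1$ and applies $\Omega\mapsto\Omega+\Omega^2/4$ every two levels. Hence $\Omega(\emptyset,\emptyset)\ge1$ already for $v_0$ of order $L^{-1/2}$.

Here $m=1$, so even at $\kappa v$ every single window has a vanishing signal. The evidence lies in the way the support clusters across many scales. The cascades (10) are designed to collect it.

## V. Appendix

We first record two facts about (7).

The kernel $\Omega$ is positive semidefinite on each level. To see this, suppose that $\Omega(c,c')=\langle\phi_c,\phi_{c'}\rangle$. The two sums in (7) are then the Gram kernels of $\sum_c\phi_c$ and $\sum_c\phi_c\otimes\phi_{\bar c}$. The kernel $\cosh\sqrt{v_uv_{u'}}-1$ is positive semidefinite by its power series, and Schur's product theorem completes the induction.

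If $v_u,v_{u'}\le1$, then $\cosh\sqrt{v_uv_{u'}}\le1+v_uv_{u'}\le2$, and so
$$\Omega(u,u')\le v_uv_{u'}+\tfrac12\sum_{c,c'}\Omega(c,c')\big(1+v_uv_{u'}+\Omega(\bar c,\bar c')\big).\tag{11}$$

### Proof of Lemma 1

Let $\Lambda$ be the likelihood ratio of the uniform mixture over $\gamma$, relative to $f=g=1$. Cauchy–Schwarz, applied to the oracle test, gives $E_0\Lambda^2\ge9/(16\alpha)$. By invariance of the uniform law,
$$E_0\Lambda^2=E\big(1+\tfrac14\langle\delta,\delta\circ\gamma\rangle\big)^{2n}\le Ee^{\Theta/2},\qquad\Theta=n\sum_u(-1)^{\omega_u}\delta_u\delta_{\gamma u}.$$

Put $\Pi=\prod_u\cosh\sqrt{v_uv_{\gamma u}}$. The node $\gamma u$ depends only on the bits at strict ancestors of $u$. Revealing the bits level by level therefore exhibits $e^\Theta/\Pi$ as the limit of a bounded martingale with mean one. Cauchy–Schwarz gives $E\Pi\ge(Ee^{\Theta/2})^2\ge(9/(16\alpha))^2$.

We have $v_u\le4n2^{-|u|}$ and $\sum_uv_u\le4n$. So the levels from $L$ onward contribute to $\Pi$ a factor of at most $\exp(8n^22^{-L})\le e^{1/2}$.

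Given $\gamma u=u'$, the children are matched in one of two equally likely ways, and the two subtrees are then rearranged independently. This is the recursion (7), so the product over $T$ has mean $1+\Omega(\emptyset,\emptyset)$. Thus
$$1+\Omega(\emptyset,\emptyset)\ge0.19\,\alpha^{-2}\ge1+\alpha^{-1/2}.\qquad\blacksquare$$

### Proof of Theorem 4

The proof uses five lemmas. It is clear that $\Phi(0)=0$.

**Lemma 2:** $\|W(\emptyset)\|_*\le1$ and $\|V\|_*\le1$.

*Proof:* For fixed $u$, the $A_j(u)$ are orthogonal and have norm at most $\sqrt2$. By (4), $\|A_j(u)^p\|_*\le(2p)^p$ and $\|A_j(u)^2\|_*\le8$. Hence $\|\sum_jA_j(u)^2\|_*\le8\sqrt L$. A second use of (4) gives $\|M(u)\|_*\le1$. Also,
$$\|e^{\theta_u^2/4}-1\|_*^2=\sum_{k\ge1}\binom{2k}k16^{-k}\le1.$$
The series $W_0,W_1$ have no constant term and use disjoint variables, none of which is $\theta_u$. If their norms are at most one, the second numerator in (9) has norm at most $4$. Induction gives $\|W(u)\|_*\le(L-|u|)/L$.

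Fix $\zeta$ and let $\nu_k=\max_z\|\Psi_k(z;\zeta)\|_*$. Grouping (10) by the parent $x$ of $c_1$ gives
$$\Psi_k(z;\zeta)=\sum_{x\succeq z}2^{-(|x|+1-|z|)/2}\sum_{c\in T\text{ child of }x}\ell(c)\Psi_{k-1}(c;\zeta).$$
The last two factors use disjoint variables, and $\|\ell(c)\|_*\le\sqrt2\|\zeta_{|x|}\|$. Terms with different $x$ on one level $b$ are orthogonal. So level $b$ contributes a series of norm at most $2\|\zeta_b\|\nu_{k-1}$. For $k=1$, this gives $\nu_1\le2\sqrt L$.

For $k\ge2$, the node $x$ is the deepest common ancestor of the variables in each monomial of its term. Different levels are then orthogonal as well, and $\nu_k\le2\nu_{k-1}$. Thus $\nu_p\le2^p\sqrt L$.

The $\binom{2^p}q\le2^{pq}$ products in $\Sigma_q$ are orthogonal, and each has norm at most $\nu_p^q$. Hence $\|V(y,\zeta)\|_*\le1$. ∎

From now on $v$ is fixed, and $A(u)$ and $S(c)$ denote values at $v$. If $V[\kappa v]\ge2^L$, the theorem holds. **We therefore assume that $V[\kappa v]<2^L$.**

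Define truncated windows $a(u)$ upward from $a=0$ on level $L$. Let
$$a(u)=v_ue_{|u|}+\frac{a(u0)+a(u1)}{\sqrt2}$$
if this vector has norm at most $\varepsilon$. Otherwise let $a(u)=0$, and say that $u$ is *reset*. For a child $c$ of $u$, put
$$\bar v_u=\min\{v_u,\varepsilon\},\qquad\sigma(c)=\bar v_ue_{|u|}+a(\bar c).$$
Entrywise, $0\le a(u)\le A(u)$ and $0\le\sigma(c)\le S(c)\le\sqrt2A(u)$. Also $\|a(u)\|\le\varepsilon$ and $\|\sigma(c)\|\le2\varepsilon$. A reset node has $\|A(u)\|>\varepsilon$.

To a descending path in $T$, attach the matrix
$$J=\sum_{\text{steps }u\to c}e_{|u|}\otimes\sigma(c).$$
The next lemma says that a well-spread random path cannot have a large mean $J$, because a cascade would detect it.

**Lemma 3:** Suppose that a random descending path in $T$ starts at $y$ and satisfies
$$P(\text{the path visits }x)\le L^{15}\,2^{-(|x|-|y|)/2}\quad\text{for all }x\succeq y.\tag{12}$$
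Then $\|EJ\|\le\eta$, where $\eta=10^{-3}$.

*Proof:* Suppose not. Round the entries of $EJ/\|EJ\|$ down to obtain $\zeta\in\mathcal Z$. The rounding error has norm at most $1/2$, so $E\langle\zeta,J\rangle\ge\eta/2$. Since $\|J\|\le\sqrt L$, the event $\mathcal E=\{\langle\zeta,J\rangle\ge\eta/4\}$ has probability at least $\eta/(4\sqrt L)\ge1/L$.

For numbers $t_i\in[0,t^*]$ with sum at least $kt^*$, choosing distinct indices one at a time gives
$$\Sigma_k(t)\ge\frac{(\sum_it_i-kt^*)^k}{k!}\ge\Big(\frac{\sum_it_i-kt^*}k\Big)^k.\tag{13}$$

A step into $c$ contributes $t(c)=\langle\zeta_{|c|-1},\sigma(c)\rangle\in[0,2\varepsilon]$ to $\langle\zeta,J\rangle$, and $4p\varepsilon\le\eta/8$. So on $\mathcal E$ the path has more than $p$ steps, which implies $|y|<L-p$. By (13), on $\mathcal E$ the contributions after the first $p$ steps have $\Sigma_p\ge(\eta/(8p))^p$.

For $z\succ y$ on level $|y|+p$, let $\pi_z=P(\mathcal E,\text{ the path visits }z)$. In (10), we have $\ell(c)[\kappa v]\ge\kappa t(c)$. By (12), we also have
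$$2^{-(|c_p|-|z|)/2}\ge2^{p/2}L^{-15}P(\text{the path visits }c_p).$$
A path that visits $c_p$ visits $z,c_1,\dots,c_{p-1}$ as well. Summing over the chains therefore gives
$$\Psi_p(z;\zeta)[\kappa v]\ge2^{p/2}L^{-15}\Big(\frac{\kappa\eta}{8p}\Big)^p\pi_z.$$

Now $\sum_z\pi_z\ge1/L$ and $\pi_z\le L^{15}2^{-p/2}\le L^{-5}$. So (13) gives $\Sigma_q(\pi)\ge(2L^4)^{-q}$. Since $\kappa\eta\ge32p$ and $2^p\ge L^{40}$,
$$V(y,\zeta)[\kappa v]\ge\bigg[\frac{(\kappa\eta/(16p))^p}{2L^{19.5}}\bigg]^q\ge L^{20L^3}.$$
There are at most $2^L(2L+1)^{L^2}$ pairs $(y,\zeta)$. Hence $V[\kappa v]\ge2^L$, a contradiction. ∎

We next summarize $W$ by one number per node. Define $\rho(u)$ and $r(u)\ge0$ by
$$\rho(u)=r(u)+r(u)^2=L^{-8}W(u)[\kappa v].$$
For $u\in T$, write $r_0,r_1,\rho_0,\rho_1$ for the values at its children. Put
$$r_*=\max\{r_0,r_1\},\qquad s(u)=r(u)-\frac{r_0+r_1}{\sqrt2}.$$
Call $u$ *strong* if $v_u>\varepsilon$ or $\min\{r_0,r_1\}\ge1$.

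**Lemma 4:** The following hold for every $u\in T$.

(a) $s(u)\ge0$. If $r_*\ge1$, then $s(u)\ge r_*/20$.

(b) If $r(u)\ge2$, then $s(u)\ge r(u)/30$.

(c) If $\|A(u)\|>\varepsilon$, then $r(u)\ge L^3$.

(d) If $r(u)<L^{-12}$, then $\|A(u)\|\le L^{-2}$.

(e) If $u$ is strong, then $r(u)\ge L^3e^{v_u/2}(1+r_0)(1+r_1)$.

*Proof:* By (9),
$$\rho(u)\ge\frac{\rho_0+\rho_1}{\sqrt2}+\frac{L^7}4\rho_0\rho_1+\frac{M(u)[\kappa v]+(e^{\kappa v_u/4}-1)(1+\rho_0)(1+\rho_1)}{4L^9}.\tag{14}$$

(a) Let $t=(r_0+r_1)/\sqrt2$ and $s=s(u)$. Since $\rho_0\rho_1\ge r_0r_1$,
$$s(1+2t+s)=\rho(u)-t-t^2\ge\big(2^{-1/2}-\tfrac12\big)(r_0^2+r_1^2)\ge r_*^2/5.$$
The factor $1+2t+s=1+t+r(u)$ is positive, so $s\ge0$. If $r_*\ge1$ and $s<r_*/20$, this factor is below $4r_*$, which contradicts the display.

(b) If $r_*\ge1$, then $t\le\sqrt2r_*\le29s$. Otherwise $s\ge r(u)-\sqrt2\ge r(u)/30$.

(c) The vector $A(u)$ has at most $m$ nonzero entries, so one of them exceeds $\varepsilon/\sqrt m$. If $\sqrt m\le L^{1/4}$, the second term in the bracket defining $M(u)[\kappa v]$ is at least $2^p/L$. Otherwise the third term is at least $2^p$. In both cases (14) gives $\rho(u)\ge L^{30}/12$.

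(d) The first term of $M(u)$ gives $\rho(u)\ge\|A(u)\|/(17L^{9.5})$, while $\rho(u)\le2L^{-12}$.

(e) It suffices to show that $\rho(u)\ge2L^6e^{v_u}(1+r_0)^2(1+r_1)^2$. Suppose first that $v_u>\varepsilon$. Then $\kappa v_u/4-v_u\ge p-\varepsilon$, so $e^{\kappa v_u/4}-1\ge2^pe^{v_u}$. Since $1+\rho_i\ge(1+r_i)^2/2$, the last term of (14) suffices. Otherwise $v_u\le\varepsilon$ and both $r_i\ge1$. Then $\rho_i\ge(1+r_i)^2/2$, and the middle term suffices. ∎

Let $\tau=L^{-2}$, let $\mathbf 1\in\mathbb R^L$ be the all-ones vector, and put
$$\hat a(u)=a(u)+\tau r(u)\mathbf 1,\qquad d(u)=\hat a(u)-\frac{\hat a(u0)+\hat a(u1)}{\sqrt2}.$$
Then, entrywise,
$$d(u)\ge\bar v_ue_{|u|}+\tfrac12\tau s(u)\mathbf 1.\tag{15}$$
If $u$ is not reset, this follows from $d(u)=v_ue_{|u|}+\tau s(u)\mathbf 1$. If $u$ is reset, then $\tau s(u)\ge1$ by Lemma 4(b,c), and $d(u)\ge(\tau s(u)-2\varepsilon)\mathbf 1$.

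For each coordinate $j$, define a Markov chain on $T$. From $u$, it moves to the child $c$ with probability $\hat a_j(c)/(\sqrt2\,\hat a_j(u))$, and otherwise it stops. It also stops if $\hat a_j(u)=0$. By (15), the chain is well defined. Let $\mu_j(u)=EJ$ for the chain started at $u$.

This is a size-biased path in the sense of [15]. The next two lemmas follow the idea of Khas'minskii's lemma [16]: a uniformly small expected gain along a path controls an exponential moment.

**Lemma 5:** $\|\mu_j(u)\|\le1/4$ for all $j$ and $u$.

*Proof:* Let $\mu^*=\max_{j,u}\|\mu_j(u)\|$. Call $x$ *faint* if $r(x)<L^{-12}$, and *bright* if $\tau r(x)\ge1$.

At a bright node, $\hat a_j(x)\le2\tau r(x)$. By (15) and Lemma 4(b), the stopping probability $d_j(x)/\hat a_j(x)$ is then at least $1/120$. Hence $\|\mu_j(x)\|\le\frac{119}{120}(\mu^*+2\varepsilon)$ for bright $x$.

Now start the chain anywhere, and cut its path into four consecutive parts, some of which may be empty.

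1. The first part runs until the first node $y$ that is not faint. By Lemma 4(d), it contributes to $J$ a matrix of norm at most $\sqrt{2L}\,L^{-2}\le\varepsilon$.
2. If $y$ is not bright, the second part runs from $y$ until the chain stops or is about to enter a bright node. The chain from $y$ visits $x$ with probability $2^{-(|x|-|y|)/2}\hat a_j(x)/\hat a_j(y)$. Here $\hat a_j(y)\ge L^{-14}$, and $\hat a_j(x)\le2$ if $x$ is not bright. So, given $y$, this part satisfies (12), and its mean contribution has norm at most $\eta$.
3. The third part is the step into a bright node. Its contribution has norm at most $2\varepsilon$.
4. The fourth part is the chain started at that bright node.

The Markov property gives $\mu^*\le\eta+3\varepsilon+\frac{119}{120}(\mu^*+2\varepsilon)$. Hence $\mu^*\le120(\eta+5\varepsilon)\le1/4$. ∎

**Lemma 6:** Put $K(u,u')=\langle\hat a(u),\hat a(u')\rangle$. Then $\Omega(u,u')\le4K(u,u')$ whenever $|u|=|u'|$.

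*Proof:* Let $G_j(u)=\hat a_j(u)\mu_j(u)$, with $G_j=0$ on level $L$. Define
$$\widetilde K(u,u')=K(u,u')+16\sum_j\langle G_j(u),G_j(u')\rangle.$$
By Lemma 5, $K\le\widetilde K\le2K$. We show by downward induction on the level $b$ that
$$\Omega\le\lambda_b\widetilde K,\qquad\lambda_b=1+16(L-b)L^{-3/2}\le2.$$
This is trivial for $b=L$. Assume it on level $b+1$, and let $|u|=|u'|=b$.

*The increment of $\widetilde K$.* Conditioning on the first step of the chain gives
$$G_j(u)=2^{-1/2}\sum_c\big[G_j(c)+\hat a_j(c)\,e_b\otimes\sigma(c)\big].$$
Row $b$ of $G_j(c)$ is zero, so the two kinds of terms are orthogonal. Also, since $0\le d\le\hat a$,
$$K(u,u')-\tfrac12\sum_{c,c'}K(c,c')\ge\tfrac12\big(\langle d(u),\hat a(u')\rangle+\langle\hat a(u),d(u')\rangle\big).$$
Put $\Xi=\tau s(u)\|\hat a(u')\|_1+\tau s(u')\|\hat a(u)\|_1$. Together with (15), the last two displays yield
$$\mathcal I:=\widetilde K(u,u')-\tfrac12\sum_{c,c'}\widetilde K(c,c')\ge\bar v_u\bar v_{u'}+\frac\Xi4+8\sum_{c,c'}K(c,c')\langle\sigma(c),\sigma(c')\rangle.\tag{16}$$
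Here $\langle\sigma(c),\sigma(c')\rangle=\bar v_u\bar v_{u'}+\langle a(\bar c),a(\bar c')\rangle$.

*Case 1: neither node is strong.* Then $\bar v_u=v_u$, and at most one child of $u$ has $r\ge1$. The same holds for $u'$.

For a child $c$ of either node, let $\check a(c)=a(c)$ if $r(c)\ge1$, and $\check a(c)=\hat a(c)$ otherwise. Then
$$\|\check a(c)-a(c)\|\le L^{-3/2},\qquad\|\check a(c)\|\le2\varepsilon.$$
Let $\chi=\tau r_*$ if $r_*\ge1$, and $\chi=0$ otherwise. Lemma 4(a) gives $\chi\le20\tau s(u)$. We can write
$$\hat a(c)\otimes\hat a(\bar c)=\check a(c)\otimes\check a(\bar c)+F,$$
where $F$ is either $\chi\,\mathbf 1\otimes\check a(\bar c)$ or $\chi\,\check a(c)\otimes\mathbf 1$. Define $\chi'$ and $F'$ in the same way for $u'$.

Each of $\|\check a(c')\|_1$, $\|\check a(\bar c')\|_1$ and $L\chi'$ is at most $\sqrt2\|\hat a(u')\|_1$. Also $\|F\|\,\|F'\|\le4\varepsilon^2L\chi\chi'$. Hence both $\langle F,\check a(c')\otimes\check a(\bar c')\rangle$ and $\langle F,F'\rangle$ are at most $4\sqrt2\,\varepsilon^2\chi\|\hat a(u')\|_1$. The remaining cross term is bounded symmetrically. Taking the inner product of the two tensor decompositions gives
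$$K(c,c')K(\bar c,\bar c')\le K(c,c')\big(\langle a(\bar c),a(\bar c')\rangle+L^{-3/2}\big)+230\,\varepsilon^2\Xi.\tag{17}$$

Use $\Omega\le4K$ on level $b+1$ in (11), and then apply (17) and (16). Since $32\cdot230\,\varepsilon^2\le1/4$,
$$\begin{aligned}\Omega(u,u')&\le\tfrac12\sum_{c,c'}\Omega(c,c')+v_uv_{u'}+\sum_{c,c'}K(c,c')\big(2v_uv_{u'}+8K(\bar c,\bar c')\big)\\&\le\tfrac12\sum_{c,c'}\Omega(c,c')+8L^{-3/2}\sum_{c,c'}K(c,c')+\mathcal I\\&\le\lambda_b\cdot\tfrac12\sum_{c,c'}\widetilde K(c,c')+\mathcal I\ \le\ \lambda_b\widetilde K(u,u').\end{aligned}$$

*Case 2: one node, say $u$, is strong.* By (7) and positive semidefiniteness,
$$1+\Omega(u,u)\le e^{v_u}\prod_c\big(1+\Omega(c,c)\big).$$
By induction, $\Omega(c,c)\le4(\varepsilon+L^{-3/2}r(c))^2\le(1+r(c))^2$. Lemma 4(e) now gives
$$\sqrt{\Omega(u,u)}\le2e^{v_u/2}(1+r_0)(1+r_1)\le\tfrac12\tau r(u).$$
Every node $u'$ on level $b$ satisfies $\sqrt{\Omega(u',u')}\le2\|\hat a(u')\|_1$. This follows from the last display if $u'$ is strong, and from Case 1 if it is not. Cauchy–Schwarz then gives
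$$\Omega(u,u')\le\tau r(u)\|\hat a(u')\|_1\le K(u,u').$$
This completes the induction. ∎

To finish the proof of Theorem 4, let $r=r(\emptyset)$. Lemma 6 gives $1\le\Omega(\emptyset,\emptyset)\le4(\varepsilon+L^{-3/2}r)^2$. This forces $L^{-3/2}r\ge\varepsilon$. Therefore
$$\Omega(\emptyset,\emptyset)\le16L^{-3}r^2\le\rho(\emptyset)\le W(\emptyset)[\kappa v]\le2\Phi[\kappa v].\qquad\blacksquare$$

### Proof of Theorem 1

*Level.* Under $\mathcal H_0$, condition on the matrices $\xi_i\xi_i^{\mathrm T}$. The signs of the $\xi_i$ are then independent and fair. So the $\eta_l$ are independent with second moment matrices $Q_l$, and the conditional mean of $U_k^2$ is $\hat\sigma_k^2$. By Markov's inequality, (5) has probability at most $\alpha\sum_{k\ge1}2^{-k}=\alpha$.

*Choice of a degree.* Let $n=n_\alpha(\delta)$ and $v_u=n\delta_u^2$, and take $\kappa$ from Theorem 4. By (8), $\kappa$ is at most an absolute constant times $R(m(\delta),N)(\log\log N)^2$. So (6) makes $N/(\kappa n)$ as large a constant as we wish.

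Lemma 1 and Theorem 4 give $\Phi[\kappa v]\ge\frac12\alpha^{-1/2}$. Only even positive degrees occur in $\Phi$, so some $k\ge2$ has $\Phi_k[\kappa v]\ge2^{-k}\alpha^{-1/2}$.

Since $\sum_uv_u\le4n$, (4) gives $2^{-k}\le(4e\kappa n/k)^{k/2}$. Hence $k\le16e\kappa n\le N$. By Assumption 2 and the nonnegativity of the coefficients, $\Phi_k(\Delta)\ge(\kappa n)^{-k/2}\Phi_k[\kappa v]$. Using $k!\ge(k/e)^k$ and $kN_k\ge N/2$, we obtain
$$EU_k=\sqrt{k!}\,N_k^{k/2}\,\Phi_k(\Delta)\ge\Big(\frac N{24\kappa n}\Big)^{k/2}\alpha^{-1/2}.\tag{18}$$

*Small values of $U_k$.* Let $\mathcal M_l=E[U_k\mid\eta_1,\dots,\eta_l]$. Given $\eta_1,\dots,\eta_{l-1}$, we have $\mathcal M_l=\langle t,\eta_l\rangle$ for a fixed vector $t$. This variable has mean $\mathcal M_{l-1}$ and variance at most $5B\|t\|^2$. It also contains an independent $\mathcal N(0,\|t\|^2)$ summand. By induction, $\mathcal M_{l-1}\ne0$ and hence $t\ne0$, almost surely.

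For $0<x\le1/2$, the Gaussian density bound and Chebyshev's inequality give, conditionally,
$$P\big(|\mathcal M_l|\le x|\mathcal M_{l-1}|\big)\le\min\Big\{\frac{x|\mathcal M_{l-1}|}{\|t\|},\ \frac{20B\|t\|^2}{\mathcal M_{l-1}^2}\Big\}\le(20B)^{1/3}x^{2/3}.$$
The last expression is also a bound for $x>1/2$, where it exceeds one. Integrating the tail shows that the conditional mean of $|\mathcal M_{l-1}/\mathcal M_l|^{1/2}$ is at most $1+3(20B)^{1/3}\le10B$. Hence $E|\mathcal M_0/U_k|^{1/2}\le(10B)^k$.

Independence of the blocks gives $E\hat\sigma_k^2\le(5B)^k\|\Phi_k\|_*^2\le(5B)^k$. By Markov's inequality, with probability at least $1-\beta$,
$$|U_k|\ge(\beta/2)^2(10B)^{-2k}\,EU_k\qquad\text{and}\qquad\hat\sigma_k\le(2/\beta)^{1/2}(5B)^{k/2}.$$
With (18), these imply (5) once $N/(\kappa n)$ exceeds a constant that depends only on $B$ and $\beta$. ∎

### Proof of Theorem 2

Let $D=\lfloor\log_2N\rfloor$, $k=\min\{m,\lfloor\sqrt D\rfloor\}$ and $t=\lfloor D/k\rfloor\ge k$. Form $k$ disjoint groups of $t$ levels, all smaller than $D$. Choose one level from each group, uniformly and independently. On the chosen levels, put
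$$\delta_u=\pm\big(a\,2^{-|u|/2}/N\big)^{1/2},\qquad a=\Big(8\log\Big(1+\frac{\alpha t}{2k}\Big)\Big)^{1/2},$$
with independent fair signs. Set all other coefficients to zero. Then $m(\delta)=k$ and $|\delta|\le6\sqrt a\,N^{-1/4}$. So $\delta$ is admissible for large $N$.

Let $\Lambda$ be the likelihood ratio of this mixture, and let $\delta'$ be an independent copy of $\delta$. The number $I$ of common levels is binomial with parameters $k$ and $1/t$. Averaging over the signs, and using $\cosh x\le e^{x^2/2}$, gives
$$E_0\Lambda^2\le Ee^{N\langle\delta,\delta'\rangle/2}\le Ee^{a^2I/8}=\Big(1+\frac\alpha{2k}\Big)^k\le1+\alpha.$$
By Cauchy–Schwarz, a level-$\alpha$ test has average power at most $\alpha+\sqrt{\alpha(E_0\Lambda^2-1)}\le2\alpha$. So its power is at most $2\alpha$ at some $\delta$ in the support.

The oracle knows the levels of this $\delta$. It can use $\widehat D_n(w)$ with $w_u=k^{-1/2}2^{-|u|/2}$ on those levels. The mean is zero under the null, and is $(n-1)a\sqrt k/N$ under every rearrangement of $\delta$. By (3) with $B=2$ and Chebyshev's inequality, thresholding at half this mean succeeds once the mean exceeds a constant depending on $\alpha$. Thus, for large $N$,
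$$n_\alpha(\delta)\le C(\alpha)\,N/(a\sqrt k).$$
By concavity, $a^2\ge4\alpha\log(1+t/k)$. So $a\sqrt k$ is at least a constant times $R(m,N)$. For $m=1$, it is at least a constant times $\sqrt{\log\log N}$. ∎

### Proof of Theorem 3

Under $\mathcal H_0$, condition on the matrices $\xi_i\xi_i^{\mathrm T}$. Then $\widehat D_N(w)$ is a polynomial of degree two in independent fair signs, with $L_2$ norm $\hat\sigma(w)$. Bonami's inequality [17, Theorem 9.21] bounds its $L_t$ norm by $(t-1)\hat\sigma(w)$ for $t\ge2$. So it exceeds $et\,\hat\sigma(w)$ with probability at most $e^{-t}$. Taking $t=\log(L2^L/\alpha)$ and a union bound proves the level.

Let $n=n_\alpha(\delta)$ and $v_u=n\delta_u^2$. Suppose that $\|A(u)\|^2\le1/(5L)$ for all $u$. Downward induction in (11) gives
$$\Omega(u,u')\le\Big(1+\frac3{5L}\Big)^{L-|u|}\langle A(u),A(u')\rangle\le\frac2{5L}.$$
This contradicts Lemma 1. Hence $A_j(u)\ge1/(3L)$ for some $(u,j)$, and
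$$E\widehat D_N(w^{u,j})\ge\frac{N-1}{3Ln}.$$
The multiplier of $\hat\sigma$ in the test is $O(L)$. By (3) and the inequalities of Chebyshev and Markov, the power is at least $1-\beta$ once this mean exceeds $C(B,\beta)L$. That holds when $N\ge Cn\log^2N$. ∎

## References

[1] Z. Deng, J. Ding, E. Diao, and V. Tarokh, "Detecting local closeness with weighted $L_2^2$ divergence," manuscript.

[2] L. Xie and Y. Xie, "Sequential change detection by optimal weighted $\ell_2$ divergence," arXiv:2010.11285.

[3] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. J. Sutherland, "Learning deep kernels for non-parametric two-sample tests," in *International Conference on Machine Learning*, 2020.

[4] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing by classification," in *Conference on Learning Theory*, 2023.

[5] V. G. Spokoiny, "Adaptive hypothesis testing using wavelets," *Annals of Statistics*, vol. 24, 1996.

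[6] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[7] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Annals of Statistics*, vol. 32, 2004.

[8] A. Rohde, "Optimal calibration for multiple testing against local inhomogeneity in higher dimension," arXiv:0908.1498.

[9] I. Kim, S. Balakrishnan, and L. Wasserman, "Minimax optimality of permutation tests," *Annals of Statistics*, vol. 50, 2022.

[10] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan, "Competitive closeness testing," in *Conference on Learning Theory*, 2011.

[11] G. Blanc, C. L. Canonne, and E. Waingarten, "Instance-optimal uniformity testing and tracking," arXiv:2508.02637.

[12] Z. Zheng and Y. Wang, "Adaptive minimax detection of heterogeneous Gaussian blocks," arXiv:2612.47594.

[13] P. Abdalla, G. Paouris, and R. Vershynin, "On the geometry of Gaussian mean shift detection," arXiv:2611.14264.

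[14] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, vol. 8, 2002.

[15] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Annals of Probability*, vol. 23, 1995.

[16] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory of Probability and Its Applications*, vol. 4, 1959.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
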